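# Near-Optimal Learning Algorithms for Lost-Sales Inventory Systems with Salvage and Arbitrary Censored Demands and Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single-product, periodic-review, lost-sales system with zero lead time, a known storage limit, and the option to salvage stock. Production is limited by an unknown capacity, and the firm observes only its own output and sales. Demands and capacities are arbitrary sequences fixed in advance. We give a randomized algorithm whose expected $T$-period cost exceeds that of the best base-stock schedule with $N$ constant pieces by $O(\sqrt{NT}\log^5T)$, simultaneously for all $N$. This rate is optimal up to logarithmic factors. When all demands and capacities are independent random variables, the same algorithm competes with the clairvoyant optimal policy. Its regret is $\tilde O(\sqrt{NT})$ under $N$ distributional regimes and $\tilde O(\sqrt T+V^{1/3}T^{2/3})$ under total drift $V$, without knowledge of $N$ or $V$. The cost need not be convex in the base-stock level, and if salvaging loses money, every deterministic policy has linear worst-case regret.

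*Key words:* inventory; lost sales; censored capacity; non-stationarity; regret analysis

## 1. Introduction

A plant that launches a product knows neither how much it can make nor how much it can sell, and its records hide both quantities. A completed production order does not show how much more could have been made. An empty shelf does not show how much more could have been sold. Neither quantity is stable, and capacity may stay below demand for months.

Chen, Shi, and Duenyas (2020) initiated the study of learning under censored capacity. They proved $O(\sqrt T)$ regret for a backlogging system with salvage, assuming i.i.d. demands and capacities with mean capacity above mean demand. They left open the design of an algorithm for lost sales with censored demand. They also named non-stationarity as a direction that would need new methods.

We treat lost sales and non-stationarity together. In this setting the cost of a base-stock level can have a local minimum that is not global. There need be no regenerative cycles, and the system need not forget its initial stock. For example, while capacity equals demand, two systems with the same base-stock level can hold different amounts indefinitely.

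### 1.1. Main Results, Contributions, and Connections to Prior Work

We propose the *ramp-and-challenge algorithm* (RC) for systems with zero lead time, a storage limit, and salvage. For any demand and capacity sequences fixed in advance, its expected regret against base-stock schedules with $N$ pieces is $\tilde O(\sqrt{NT})$, for all $N$ at once (Theorem 1). For independent random demands and capacities, this gives guarantees against the optimal policy that knows every distribution (Theorem 2). Proposition 2 shows that the rate in Theorem 1 is optimal up to logarithms and that salvage is necessary. It also shows that randomization is necessary when the salvage value is below cost.

The algorithm has three components.

1. **Ramps.** Operating continuously at a high level lets the firm simulate lower levels. A simulation that starts late misses old stock, so it can overstate a level's gain by an amount linear in its length. We sweep the level upward through the quantiles of the current weights. A coupling shows that the sweep itself realizes the savings by which the estimates are overstated.

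2. **Duels.** Ramp estimates have large variance. We pay for it by alternating between two levels in a way that earns a multiple of the squared difference of their gains. The principle that reacting to comparisons pays for estimation variance is due to Cesa-Bianchi et al. (2026), and our late-entry rule is a form of their comparison probing. Their theorem concerns a fixed comparator and actions without state, whose losses are revealed exactly. It does not cover the bias just described.

3. **Challenges.** To adapt to $N$, we occasionally run faster learners and speed up only after they have earned enough credit. This architecture follows Zhang (2026), who treats bandits without state or switching costs. Here part of a faster learner's profit comes from discarding old stock, and the learner cannot observe that profit. We measure it by deliberately overproducing and salvaging, a device that Chen, Shi, and Duenyas (2020) used to detect the end of a production cycle.

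### 1.2. Relevant Literature

**Capacitated inventory systems.** With known distributions and backlogging, base-stock policies are optimal under fixed capacity (Federgruen and Zipkin 1986) and under random capacity (Ciarallo et al. 1994). Chen, Jiang, Zhang, and Zhou (2024) learn the best constant-order policy under lost sales, lead times, and i.i.d. uncertain supply. They also simulate smaller orders from the censored data of larger ones.

**Learning algorithms for inventory systems.** Huh and Rusmevichientong (2009) and Agrawal and Jia (2022) treat i.i.d. censored demand. Lugosi et al. (2017) and Chen, Lyu, Yuan, and Zhou (2025) study non-stationary newsvendors. Amiri et al. (2026) obtain $\tilde O(\sqrt{NT})$ regret for piecewise-stationary lost-sales systems with zero lead time and unknown $N$. Hihat et al. (2023) and Pineci and Xu (2026) allow adversarial demand with carryover, under convex losses and a non-degeneracy condition on demand. These papers do not need salvage, but every order in them is filled in full. We know of no earlier square-root guarantee for lost sales under arbitrary censored capacities.

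**Online learning.** Switching costs raise bandit regret to order $T^{2/3}$, up to logarithms (Dekel et al. 2014), so the ordering of base-stock levels is essential to our approach. Our weight update is fixed share (Herbster and Warmuth 1998). Its prior favors one expert, in the spirit of Even-Dar et al. (2008).

### 1.3. Organization and General Notation

Section 2 gives the model and Section 3 the benchmarks. Section 4 presents the algorithm, Section 5 analyzes it, and Section 6 concludes. We write $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$, $a^+=a\vee0$, and
$$L=\ln(eT),\qquad \Lambda=1+\lfloor\log_2T\rfloor\le 2L.$$
From Section 2 on, constants hidden in $O(\cdot)$ are absolute. The notation $\tilde O(\cdot)$ also hides powers of $L$.

## 2. Lost-Sales Inventory Control with Arbitrary Capacities

The demands $d_1,\dots,d_T\ge0$ and capacities $u_1,\dots,u_T\ge0$ are unknown. They are fixed before the firm draws its random numbers. Starting from $x_1=0$, period $t$ proceeds as follows.

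1. The firm holds stock $x_t$ and requests $q_t\ge0$ units. It receives $q_t\wedge u_t$ and pays $c$ per unit received.
2. Before or after production, it may salvage stock at $\theta\le c$ per unit, where $\theta$ may be zero or negative. It keeps $y_t\le\bar s$ units.
3. It sells $y_t\wedge d_t$ units, incurs the cost $h(y_t-d_t)^++b(d_t-y_t)^+$, and carries over $x_{t+1}=(y_t-d_t)^+$.

Stock left after period $T$ is salvaged. The firm knows $T$, the storage limit $\bar s$, and the cost parameters, which satisfy $h>0$ and $p:=b-c>0$. It observes only $q_t\wedge u_t$ and $y_t\wedge d_t$.

The *gain* in period $t$ is $p(y_t\wedge d_t)-h(y_t-d_t)^+$. The *net gain* is the total gain minus $c-\theta$ per unit salvaged. Every unit produced is sold or salvaged, so the total cost equals $b\sum_td_t$ minus the net gain. We therefore compare policies by net gain.

Let $\gamma=\bar s\max\{p,h,c-\theta\}$. Except in the statements of Theorems 1 and 2, we measure stock in units of $\bar s$ and money in units of $\gamma$. Thus
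$$\bar s=1,\qquad p,\ h,\ c-\theta\le1,$$
and salvaging a full warehouse costs at most 1.

## 3. Base-Stock Schedules and the Clairvoyant Optimal Policy

A *base-stock schedule* is a sequence $s_1,\dots,s_T\in[0,1]$, operated by $y_t=s_t\wedge(x_t+u_t)$. It has $N$ *pieces* if it changes value at most $N-1$ times. The regret $\mathcal R_T(N)$ of a policy is its expected cost minus the cost of the best schedule with $N$ pieces in hindsight.

For the second benchmark, suppose that the demands $D_t$ and capacities $U_t$ are mutually independent random variables with finite means. The *clairvoyant optimal cost* is the infimum of the expected cost over non-anticipating policies that know all the distributions and see uncensored data. With $W_1$ the Wasserstein distance between laws, put
$$\mathsf d(t,t')=W_1(D_t\wedge1,D_{t'}\wedge1)+W_1(U_t\wedge1,U_{t'}\wedge1),\qquad V=\sum_{t<T}\mathsf d(t,t+1).$$

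**Proposition 1.** *In this stochastic model, partition the horizon into $N$ intervals, and let $a(t)$ be the first period of the interval containing $t$. Some schedule with $N$ pieces has expected cost at most the clairvoyant optimal cost plus $3N+4\sum_t\mathsf d(t,a(t))$.*

The proof is a standard dynamic programming argument and appears in the Appendix.

## 4. Nonparametric Learning Algorithms

### 4.1. The Notion of Runs

For a stock $x$ and a level $s$ in $[0,1]$, let $y=s\wedge(x+u_t)$. Define the revenue, leftover, and gain by
$$A_t(x,s)=p(y\wedge d_t),\qquad F_t(x,s)=(y-d_t)^+,\qquad g_t(x,s)=A_t(x,s)-hF_t(x,s).$$
A *run* at level $s$ is a trajectory $x_{t+1}=F_t(x_t,s)$. We say that $(x,s)$ *covers* $(x',s')$ if $0\le x-x'\le s-s'$.

**Lemma 1.**

(a) *$A_t$ and $F_t$ are nondecreasing in both arguments. Any two gains in the same period differ by at most 1.*

(b) *If $x'\le x$, then*
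$$A_t(x,s)-A_t(x',s)\le(x-x')-\big(F_t(x,s)-F_t(x',s)\big).$$
*Hence lowering the initial stock of a run reduces its total gain by at most 1, whatever its length.*

(c) *If $(x,s)$ covers $(x',s')$, a firm operating at $(x,s)$ can compute $F_t(x',s')$ and $g_t(x',s')$. Moreover, $(F_t(x,s),s'')$ covers $(F_t(x',s'),s')$ for every $s''\ge s$.*

*Proof.* For (a), monotonicity is immediate, and the gain is 1-Lipschitz in $y\in[0,1]$.

For (b), sales and leftover sum to $y$, which is 1-Lipschitz in $x$, and $p\le1$. The inequality telescopes along a run, and the lower run pays no more holding cost.

For (c), the requests satisfy $(s'-x')^+\le(s-x)^+$, so the observed output determines the smaller one. Also $0\le y-y'\le s-s'$. The observed sales therefore determine $y'\wedge d_t$, and the leftovers differ by an amount in $[0,s-s']$. □

### 4.2. The Block Routine

The routine operates a block of $n\le T$ periods, numbered $1,\dots,n$. It starts with no stock and salvages everything at the end. For the run at level $s$ that starts the block empty, let $x_t^s$ and $g_t^s$ be its stock and gain in period $t$, and let $G(s)=\sum_tg_t^s$.

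The input is a finite list of *experts* $e$, with levels $s_e$ in nondecreasing order and positive weights $w_e$ summing to 1. Cut $[0,1]$ into consecutive intervals of lengths $w_e$, and set $Q(\omega)=s_e$ on the interval of $e$. Define the strata
$$I_0=\left[0,\tfrac12\right],\qquad I_r=\left(\tfrac12+\tfrac{r-1}{2n},\ \tfrac12+\tfrac r{2n}\right],\quad r=1,\dots,n.$$
For $\omega\in I_r$, let $\ell(\omega)=n-r$ and $\chi(\omega)=n/(\ell(\omega)\vee1)$. A harmonic sum gives
$$1\le\int_0^1\chi\le\tfrac32L.\tag{1}$$

Draw $\omega_r$ uniformly from $I_r$, independently for $r=0,\dots,n$. Put $\sigma_0=Q(1/2)$ and $\sigma_r=Q(\omega_r)$ for $r\ge1$. The *reference level* is $J=Q(\omega_0)$, and $B=\mathbb E\,G(J)$. Independently choose one of three modes.

**Ramp (probability 2/5).** Draw a uniform cyclic shift $\rho$ of $1,\dots,n$. Use level $\sigma_{\rho(t)}$ in period $t$. When $\rho(t)=1$, first salvage down to $x_t^{\sigma_0}$.

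**Duel (probability 2/5).** Draw $\omega$ uniformly from $[0,1]$, and let $s=Q(\omega)$ and $\ell=\ell(\omega)$. If $\omega\in I_n$, follow the run at level $J$. Otherwise divide the block into *cells*. For $\omega\in I_0$ the whole block is one cell. For the remaining $\omega$, the cells are the nonempty sets
$$C_a=\{a,\dots,a+\ell-1\}\cap\{1,\dots,n\}$$
with $a$ in a uniformly random residue class modulo $\ell$.

Follow the *background* run at level $s\wedge J$, apart from at most one *excursion* per cell. An excursion raises the level to $s\vee J$. Its *excess* is its cumulative gain minus that of the background over the same periods. In each cell, a fair coin selects one of two rules.

- *Early exit.* Draw $\xi$ uniformly from $(0,\ell)$. Start in the first period of the cell, and stop once the excess is at most $-\xi$.
- *Late entry.* Draw $i$ uniformly from $\{0,\dots,\ell-1\}$. Start after $i$ periods of the cell, if any remain, and stop once the excess is below $-1$.

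An excursion also stops at the end of its cell. On stopping, salvage down to the background stock.

**Plain (probability 1/5).** Follow the run at level $J$.

**Output.** In a ramp, the *shadow* of level $s$ is the trajectory that starts empty, uses level $s\wedge\sigma_{\rho(t)}$ in period $t$, and is first lowered to $x_t^{s\wedge\sigma_0}$ when $\rho(t)=1$. Let $\tilde g_t^s$ be its gain. By Lemma 1(a), its stock lies between $x_t^{s\wedge\sigma_0}$ and $x_t^s$.

For $\omega\in I_r$, the *window* $\mathcal W(\omega)=\{t:\rho(t)>r\}$ has $\ell(\omega)$ periods. Throughout the window, the shadow of $Q(\omega)$ uses level $Q(\omega)$. Set
$$X(\omega)=\chi(\omega)\sum_{t\in\mathcal W(\omega)}\big(\tilde g_t^{Q(\omega)}-g_t^J\big),\qquad \hat G(\omega)=\tfrac52\mathbb 1\{\text{ramp}\}X(\omega)+2\chi(\omega)\mathbb 1\{\omega>\tfrac12\}.$$
The routine returns $\hat G_e$, the average of $\hat G(\omega)$ over the interval of $e$.

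In the analysis we draw $\rho$ in every mode, so that $X$ is independent of the mode. Note that $|X|\le n$. On $I_0$ we have $X(\omega)=G(Q(\omega))-G(J)$, so $\int_{I_0}\mathbb EX=0$.

### 4.3. The Ramp-and-Challenge Algorithm

Let $\mathcal S=\{0,1/T,\dots,1\}$ and $\delta=1/(400T)$. A *learner with block length $n$* keeps weights on $\mathcal S$ and on one special expert $\star$. It starts from the prior $\pi_\star=1-\delta$, $\pi_s=\delta/(T+1)$. Given estimates $\hat G_e$, it updates by
$$\eta=\frac1{100n},\qquad M=\frac1\eta\ln\sum_ew_e\exp(\eta\hat G_e),\qquad w_e\leftarrow(1-\delta)w_e\exp\big(\eta(\hat G_e-M)\big)+\delta\pi_e.\tag{2}$$

The algorithm runs in epochs. In the first epoch, $n$ is the largest power of two not exceeding $\sqrt T$.

**Step 0 (Starting an epoch).** Start a new *main* learner with block length $n$, and number the coming blocks $k=1,2,\dots$. A *dyadic interval* is a set of block indices $\{(j-1)2^i+1,\dots,j2^i\}$ with $0\le i<\Lambda$. A *challenge* is a pair $(m,H)$, where $m\le n$ is a power of two and $H$ is a dyadic interval. Mark each challenge independently with probability $m/n$. Each challenge has its own learner with block length $m$, and a *credit* that starts at zero.

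**Step 1 (Operating block $k$).** Let $w$ be the main weights. If $w_\star<1/2$, take the lowest $1/2-w_\star$ units of weight on $\mathcal S$ and normalize them to a distribution $\nu$. Otherwise let $\nu$ be the point mass at level 0. Split $\star$ into copies with levels $s$ and weights $w_\star\nu(s)$. The lower half of the resulting distribution of levels is $\nu/2$, so $J$ has law $\nu$.

Run the block routine, with the plain mode modified by Step 2. Let $\hat G_\star$ be the $\nu$-average of the copies' estimates, and update the main learner.

**Step 2 (Challenging).** If the mode is plain, draw $(m,i)$ uniformly from its at most $\Lambda^2$ possible values. Let $H$ be the dyadic interval of length $2^i$ containing $k$. If $(m,H)$ is unmarked, carry out the plain mode. If it is marked, cut the block into sub-blocks of length $m$ and let a fair coin choose one of the following.

- *Audit.* Follow the run at level $J$, while tracking a second run at level $J$ that restarts empty in each sub-block. Request what the second run requests, and immediately salvage the output that the first run does not need. If $R$ is the total gain of the second run, add $(R-G(J))^+$ to the credit of $(m,H)$.
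- *Contest.* In each sub-block, run the unmodified block routine with the learner of $(m,H)$, as follows. Give $\star$ the level $J$, pass all weights halved, and add a dummy expert of level $J$ and weight $1/2$, listed after $\star$. Then update the learner's own weights by (2), and add $M-\hat G_\star$ to the credit of $(m,H)$.

**Step 3 (Speeding up).** If the credits of the epoch sum to at least $60LT/n$, halve $n$ and go to Step 0. Otherwise go to Step 1 for the next block. When fewer than $n$ periods remain, produce nothing.

### 4.4. Overview of the Algorithm

A block of length $n$ incurs only $O(L)$ overhead, yet it supports a learning rate of order $1/n$. The main learner therefore has regret $O(LT/n+nNL)$. A challenge has $n/m$ times as much overhead and is marked with probability $m/n$, so challenges are affordable. If $n$ is too large, challenges accumulate credit, and this credit pays the overhead of the next epoch.

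Since $|\hat G_e|\le5n$ for a block of length $n$, one block adds at most $10n$ to the credit. In particular, an epoch with $n=1$ never reaches its threshold. Tracking the levels in $\mathcal S$ takes $O(T)$ arithmetic operations per period.

## 5. Performance Analysis of the Ramp-and-Challenge Algorithm

**Theorem 1.** *In the model of Section 2, for all demand and capacity sequences and all $1\le N\le T$, the RC algorithm satisfies*
$$\mathcal R_T(N)=O\big(\gamma\sqrt{NT}\,L^5\big).$$
*If $N$ is given, the main learner alone, with $n=\lceil\sqrt{T/N}\rceil$ and no challenges, satisfies $\mathcal R_T(N)=O(\gamma\sqrt{NT}\,L)$.*

**Theorem 2.** *Suppose that the demands and capacities are mutually independent with finite means. Suppose also that their pair of laws changes at most $N-1$ times and has total drift $V$, measured in units of $\bar s$. The expected cost of RC exceeds the clairvoyant optimal cost by*
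$$O\Big(\gamma L^5\min\big\{\sqrt{NT},\ \sqrt T+V^{1/3}T^{2/3}\big\}\Big).$$

*Proof of Theorem 2.* Apply Theorem 1 conditionally on the realized sequences, and then apply Proposition 1. Partitioning at the change points gives the first bound.

For the second bound, use $N'$ intervals of length at most $2T/N'$, so that $\sum_t\mathsf d(t,a(t))\le2TV/N'$. If $V\le T$, take $N'=1\vee\lceil V^{2/3}T^{1/3}\rceil$. If $V>T$, the first bound with $N=T$ suffices. □

**Proposition 2.** *Fix the cost parameters. There is a constant $c_0>0$ such that the following hold for all large $T$.*

(a) *For every policy and every $N\le T$, some sequences give $\mathcal R_T(N)\ge c_0\sqrt{NT}$.*

(b) *If $\theta<c$, then for every deterministic policy, some sequences give $\mathcal R_T(1)\ge c_0T$.*

(c) *For every policy that does not salvage before the end, some sequences give $\mathcal R_T(1)\ge c_0T$.*

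The proof is in the Appendix.

To prove Theorem 1, fix a schedule with $N$ pieces. Rounding its levels down to $\mathcal S$ changes each $y_t$ by at most $1/T$, and hence its total gain by at most 1. We therefore assume that its levels lie in $\mathcal S$. We also waive its salvage costs.

When analyzing an epoch, we condition on the history at its start. Let $\tau$ be its number of blocks, and let $P$ be the probability that it reaches its credit threshold. In block $k$, let $G_k^*$ be the schedule's gain and $\mathrm{net}_k$ the firm's net gain. Let $B_k$ and $M_k$ be the main learner's values of $B$ and $M$. Let $N_k$ count the periods $t>1$ of the block with $s_t\ne s_{t-1}$. The regret of the epoch is
$$\mathrm{Reg}=\mathbb E\sum_{k\le\tau}(G_k^*-\mathrm{net}_k).$$

Theorem 1 follows from three propositions.

**Proposition 3.** *The block routine satisfies $\mathbb E\hat G_e\ge G(s_e)-B$, with equality if the interval of $e$ lies in $I_0$. With $\eta=1/(100n)$, its expected net gain is at least*
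$$B+\mathbb E\sum_ew_e\big(\hat G_e+\eta\hat G_e^2\big)-11L.$$

**Proposition 4.** *An epoch with block length $n$ satisfies*
$$\mathrm{Reg}\le1301\,nNL+(14-30P)\,LT/n,\tag{3}$$
$$\mathrm{Reg}\le1300\,nL+13\,LT/n+\mathbb E\sum_{k\le\tau}(G_k^*-B_k).\tag{4}$$

**Proposition 5.** *In an epoch with block length $n$, for every power of two $m\le n$,*
$$\mathbb E\sum_{k\le\tau}(G_k^*-B_k)=O\big(L^5T/m+L^3mN\big).$$

*Proof of Theorem 1.* Let $m$ be the largest power of two not exceeding $L\sqrt{T/N}$. By (4) and Proposition 5, each epoch with $n>m$ has regret $O(L^4\sqrt{NT})$. There are at most $\Lambda$ such epochs.

For the epochs with $n\le m$, use (3). The terms $1301\,nNL$ sum to $O(L^2\sqrt{NT})$. The first of these epochs has $n\ge\frac12\sqrt{T/N}$, so its term $14LT/n$ is $O(L\sqrt{NT})$. A later epoch with block length $n$ starts only if the epoch with block length $2n$ reached its threshold. In expectation, its term $14LT/n$ is therefore cancelled by the term $-30PLT/(2n)$ of its predecessor.

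The final idle periods lose at most $\sqrt T$, which proves the first claim. The second claim is proved at the end of Section 5.3. □

### 5.1. Building Blocks

**Lemma 2.** *The algorithm can be implemented from the observed outputs and sales. An audit has net gain at least $G(J)-2n/m$.*

*Proof.* A ramp consists of at most two stretches on which the level is nondecreasing. At the start of a stretch, the firm holds $x_t^{\sigma_0}$ and the shadow of $s$ holds $x_t^{s\wedge\sigma_0}$.

If $s\le\sigma_0$, Lemma 1(c) shows that $(x_t^{\sigma_0},\sigma_0)$ covers $(x_t^s,s)$, and that the firm then covers the shadow throughout the stretch. If $s>\sigma_0$, the shadow coincides with the firm until the level first exceeds $s$, and it is covered from then on. By induction on $t$, the firm knows every shadow, including $x_t^{\sigma_0}$ and $g_t^J$. In a duel, the firm covers the background run at all times.

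In an audit, let $x_t'\le x_t$ be the stocks of the restarted and continuing runs. The request $J-x_t'$ reveals both outputs. Since $y_t'\le y_t$, the observed sales reveal both sales. The surplus output equals $(x_t-x_t')-(y_t-y_t')$, which is at most $(x_t-x_t')-(x_{t+1}-x_{t+1}')$. It therefore sums to at most 1 per sub-block. The final salvage costs at most $1\le n/m$. □

**Lemma 3.** *The expected net gain of a ramp is at least $B+2\int_0^1\mathbb EX-4$.*

*Proof.* Let $x_t$ be the firm's stock at the start of period $t$, after any salvage, and let $\epsilon_t=x_t^{\sigma_{\rho(t)}}-x_t$. Then $\epsilon_1=0$, and $\epsilon_t\ge0$ by Lemma 1(a).

*Revenue.* By Lemma 1(b), the firm's revenue in a period $t<n$ falls short of that of the run at level $\sigma_{\rho(t)}$ by at most
$$\epsilon_t-\epsilon_{t+1}+\big(x_{t+1}^{\sigma_{\rho(t+1)}}-x_{t+1}^{\sigma_{\rho(t+1)-1}}\big).$$
When $\rho(t+1)=1$, this expression equals $\epsilon_t$, so it remains valid. In period $n$ the shortfall is at most $\epsilon_n$. Averaged over the uniform index $\rho(t+1)$, the bracket telescopes to at most $1/n$. The expected total shortfall is thus at most 1.

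The variable $\omega_{\rho(t)}$ is uniform on $(1/2,1]$. With $s=Q(\omega)$, define
$$f_t(\omega)=\mathbb E\big[F_t(x_t,s)\mid\omega_{\rho(t)}=\omega\big],\qquad\Gamma(\omega)=\sum_t\big(A_t(x_t^s,s)-hf_t(\omega)\big).$$
We have shown that the ramp's expected gain is at least $2\int_{1/2}^1\Gamma-1$.

*Holding cost.* Fix a period $t$ and $\omega\in I_r$ with $1\le r<n$. Consider any ramp with $\rho(t)=r$ and $\omega_r=\omega$, and any second ramp $(\sigma',\rho')$ with $\rho'(t)>r$. We claim that the firm's stock $x_t$ in the first ramp is at most the stock of the shadow of $s$ in the second.

Let $a=1\vee(t-r+1)$. In period $a$ the firm holds $x_a^{\sigma_0}$, and the shadow holds at least that much. Neither is lowered during periods $a+1,\dots,t$. For $a\le t'<t$ we have $\rho(t')<r$ and $\rho(t')<\rho'(t')$. Since the strata are ordered,
$$\sigma_{\rho(t')}\le s\wedge\sigma'_{\rho'(t')}.$$
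Lemma 1(a) now proves the claim.

Consequently, whenever $t\in\mathcal W(\omega)$, the shadow's leftover is at least $f_t(\omega)$. Its revenue is at most $A_t(x_t^s,s)$. Each period lies in the window with probability $\ell/n$, independently of $J$. Hence $B+\mathbb EX(\omega)\le\Gamma(\omega)$.

On $I_n$, which has length $1/(2n)$, we have $X=0$. There $\epsilon_t\ge0$ gives $\Gamma(\omega)\ge G(s)\ge B-n$. Since $\int_{I_0}\mathbb EX=0$, the expected gain is at least $B+2\int_0^1\mathbb EX-2$. The ramp salvages at most twice. □

Define $\psi_\ell(z)=z+z^2/(2\ell)$. This function is nondecreasing and 2-Lipschitz on $[-\ell,\ell]$.

**Lemma 4.** *Fix the two levels of a duel and a cell with $j\le\ell$ periods. Let $Y$ be the excess of an excursion that lasts the whole cell. The expected excess of the actual excursion, net of its salvage cost, is at least $\frac12\psi_\ell(Y)-\frac52$.*

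*Proof.* Let $Z_i$ be the excess of the whole-cell excursion after $i$ periods. Then $Z_0=0$, $Z_j=Y$, and $|Z_{i+1}-Z_i|\le1$. Let $\mu=-\min_iZ_i\in[0,\ell]$.

Early exit earns at least $-\xi-1$ if $\xi\le\mu$, and it earns $Y$ otherwise. Its expected excess is therefore at least
$$Y\Big(1-\frac\mu\ell\Big)-\frac{\mu^2}{2\ell}-1=\psi_\ell(Y)-\frac{(Y+\mu)^2}{2\ell}-1.$$

Late entry always earns at least $-2$. Call an index $i$ *safe* if $Z_{i'}\ge Z_i$ for all $i'\ge i$. By Lemma 1(b), an excursion that starts after $i$ periods has excess at least $Z_{i'}-Z_i-1$ after period $i'$. If $i$ is safe, this excursion is never stopped early, and it earns at least $Y-Z_i-1$.

The values of $Z$ at successive safe indices rise from $-\mu$ to $Y$. Each step is at most 1, because the next safe value after $Z_i$ is $\min_{i'>i}Z_{i'}\le Z_i+1$. Therefore
$$\sum_{i\text{ safe}}(Y-Z_i)\ge\sum_{i\ge0}(Y+\mu-i)^+\ge\tfrac12(Y+\mu)^2.$$
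The index $i=j$ contributes zero to the left side. So late entry earns at least $(Y+\mu)^2/(2\ell)-2$ in expectation. Average the two rules and subtract 1 for salvage. □

**Lemma 5.** *The expected net gain of a duel is at least*
$$B+\int_0^1\Big(\tfrac12\mathbb EX+\frac{\mathbb EX^2}{8n}-8\chi\Big).$$

*Proof.* We prove the bound for each value $\omega$ drawn by the duel. For $\omega\in I_n$, we have $X=0$ and the net gain is at least $G(J)-1$.

For $\omega\in I_0$, condition on $J$. Lemma 4 applies with $Y=G(s\vee J)-G(s\wedge J)$. After the final salvage, the expected net gain is at least
$$G(J)+\tfrac12X+\frac{X^2}{4n}-\tfrac72.$$

Now let $\omega\in I_r$ with $1\le r<n$, and fix $J$ and $\sigma$. For the shift under which $\rho(a)=r+1$, the window is the disjoint union of $C_a$ and the possibly empty set $C_{a-n}$. Thus each of the $n+\ell-1$ nonempty sets $C_a$ is a part of the window for exactly one shift. Under that shift, let $\tilde Y_a=\sum_{t\in C_a}(\tilde g_t^s-g_t^J)$. Averaging over the $n$ shifts gives
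$$\mathbb E_\rho X=\frac1\ell\sum_a\tilde Y_a,\qquad\mathbb E_\rho X^2\le\frac{2n}{\ell^2}\sum_a\tilde Y_a^2.$$

Let $Y_a$ be the excess of a whole-cell excursion on $C_a$. That excursion starts from the stock of the run at level $J\le\sigma_0$, which is at most the shadow's stock. Lemma 1(b) gives $Y_a\ge\tilde Y_a-1$, and so $\psi_\ell(Y_a)\ge\psi_\ell(\tilde Y_a)-2$.

Each $C_a$ is a cell with probability $1/\ell$. By Lemma 4, the expected net gain given $J$ is at least
$$G(J)-1+\frac1\ell\sum_a\Big(\tfrac12\psi_\ell(\tilde Y_a)-\tfrac72\Big)\ge G(J)+\tfrac12\mathbb E_\rho X+\frac{\mathbb E_\rho X^2}{8n}-\frac{8n}\ell.$$
Take expectations over $J$ and $\sigma$. □

**Lemma 6.** *A learner with block length $n$ satisfies the following on every sample path.*

(a) *In each update, $M\le\sum_ew_e(\hat G_e+\eta\hat G_e^2)$.*

(b) *Over any consecutive updates and for any expert $e$, $\sum(\hat G_e-M)\le1300\,nL$.*

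(c) *Over its first $j$ updates, $\sum(M-\hat G_\star)\ge-nj/T$.*

*Proof.* Part (a) follows from $\exp(z)\le1+z+z^2$ for $|z|\le1$, and $\ln(1+z)\le z$.

Over $j\le T$ updates starting from weight $w_e$, (2) gives
$$1\ge w_e(1-\delta)^j\exp\Big(\eta\sum(\hat G_e-M)\Big).$$
For (b), use $w_e\ge\delta^2/(T+1)$ and $\ln((T+1)/\delta^2)+2\delta T\le13L$. For (c), the initial weight is $1-\delta$, so for $j\ge1$ the sum is at least $-200n\delta(j+1)\ge-nj/T$. □

Audits add nonnegative credit, and different challenges use disjoint periods. Part (c) therefore implies that, at all times,
$$\text{the credits of any collection of challenges sum to at least }-1.\tag{5}$$

### 5.2. Proof of Proposition 3

Let $s=Q(\omega)$. On $I_0$ we have $\mathbb E\hat G(\omega)=G(s)-B$. On $I_n$ we have $\hat G(\omega)=2n\ge G(s)-B$.

On the other strata, the window consists of at most two intervals. On each of them, the shadow is a run at level $s$ whose stock is at most $x_t^s$. By Lemma 1(b),
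$$X(\omega)\ge\chi(\omega)\Big(\sum_{t\in\mathcal W(\omega)}(g_t^s-g_t^J)-2\Big).$$
Hence $\mathbb E\hat G(\omega)\ge G(s)-B$. Averaging over the interval of $e$ proves the first claim.

The plain mode has expected net gain at least $B-1$. Combining this with Lemmas 3 and 5 and with $\int\chi\ge1$, the routine's expected net gain is at least
$$B+\int_0^1\Big(\mathbb EX+\frac{\mathbb EX^2}{20n}-5\chi\Big).$$
On the other hand, $\mathbb E\hat G\le\mathbb EX+2\chi$ and $\mathbb E\hat G^2\le5\,\mathbb EX^2+8\chi^2$. Since $\chi\le n$,
$$\mathbb E\big(\hat G+\eta\hat G^2\big)\le\mathbb EX+\frac{\mathbb EX^2}{20n}+2.08\,\chi.$$
By (1), $7.08\int\chi\le11L$. Jensen's inequality on the interval of each expert completes the proof. □

### 5.3. Proof of Proposition 4

We first show that credit is backed by real gains. Consider a block given to a challenge $(m,H)$, and condition on $J$ and on the past.

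In a sub-block of a contest, write $G'$ and $B'$ for that sub-block's values of $G$ and $B$. The experts listed up to and including $\star$ have total weight at most $1/2$, so the interval of $\star$ lies in $I_0$. By Proposition 3,
$$\mathbb E\hat G_\star=G'(J)-B'.\tag{6}$$
Apply Proposition 3 to the dummy and to the net gain, and use Lemma 6(a). The expected net gain of the sub-block is then at least
$$B'+\tfrac12\big(G'(J)-B'\big)+\tfrac12\mathbb EM-11L=G'(J)+\tfrac12\mathbb E(M-\hat G_\star)-11L.$$

The terms $G'(J)$ sum to the quantity $R$ of the audit. By Lemma 1(b), $R\ge G(J)-n/m$, so $R-G(J)\ge(R-G(J))^+-n/m$. Let $\Delta$ be the credit added in the block. Averaging the contest with the audit (Lemma 2), the block's expected net gain is at least
$$G(J)+\tfrac12\mathbb E\Delta-7Ln/m.\tag{7}$$
The plain mode that it replaces would have earned at most $G(J)$.

Draw the modes and the pairs $(m,i)$ in advance for all blocks that fit in the horizon. For each block, $(n/m)\mathbb 1\{\text{plain and marked}\}$ has mean $1/5$. The last terms of (7) therefore total at most $\frac75LT/n$ in expectation.

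By Jensen's inequality, the net-gain bound of Proposition 3 remains valid after the copies of $\star$ are merged. The event $\{k\le\tau\}$ is determined before block $k$, so we may sum conditional expectations up to $\tau$. By (5), the final credit has mean at least $60PLT/n-1$. Using Lemma 6(a) and (7), we obtain
$$\mathbb E\sum_{k\le\tau}\mathrm{net}_k\ge\mathbb E\sum_{k\le\tau}(B_k+M_k)+(30P-13)\,LT/n.\tag{8}$$

Let $e_k$ be the schedule's level in the first period of block $k$, and let $G_k$ be the function $G$ of that block. Lemma 1(a) and (b) give $G_k^*\le G_k(e_k)+1+nN_k$. The sequence $(e_k)$ has at most $N$ constant stretches. By Proposition 3 and Lemma 6(b),
$$\mathbb E\sum_{k\le\tau}G_k^*\le\mathbb E\sum_{k\le\tau}(B_k+M_k)+1301\,nNL+T/n.\tag{9}$$
Together, (8) and (9) prove (3).

Since $J$ has law $\nu$, Proposition 3 shows that the main learner's $\hat G_\star$ has nonnegative conditional mean. Lemma 6(b) then gives $\mathbb E\sum_{k\le\tau}M_k\ge-1300\,nL$. With (8), this proves (4). □

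Without challenges there is a single epoch, and (8) and (9) hold with $P=0$ for any $n\le T$. The idle periods lose at most $n$. Taking $n=\lceil\sqrt{T/N}\rceil$ proves the second claim of Theorem 1.

### 5.4. Proof of Proposition 5

We show that a large advantage of the schedule over the reference level would create more credit than an epoch can hold.

Let $\bar k$ be the number of blocks that fit in the remaining horizon. Let $\mathcal M$ record, for all $k\le\bar k$, whether block $k$ is a ramp and, if so, its random draws. Every block starts empty, and the main learner uses data only from ramps. Hence $\mathcal M$ determines $B_1,\dots,B_{\bar k}$, regardless of the challenges and of $\tau$. Given $\mathcal M$, each non-ramp block is plain with probability $1/3$ and has a fresh reference level.

*Step 1: The credit of one challenge.* Consider a block $k$ given to $(m,H)$. Define $\hat\Delta_k=R-G_k(J)$ in an audit. In a contest, define
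$$\hat\Delta_k=\sum_{\text{sub-blocks}}(\hat G_e-\hat G_\star),$$
where $e$ is the schedule's level at the start of the sub-block. Lemma 1 gives $\sum G'(e)\ge G_k^*-n/m-mN_k$. Apply Proposition 3 and (6), and average over the coin and $J$. The terms in $R$ cancel, and
$$\mathbb E\hat\Delta_k\ge\tfrac12\big(G_k^*-B_k-n/m-mN_k\big).$$

Put $K=1300\,mL$. Apply Lemma 6(b) to each stretch on which $e$ is constant. If $\tau\ge\min H$, the final credit of the challenge is at least the sum of its terms $\hat\Delta_k$, minus $K\big(1+\sum_{k\in H,\,k\le\tau}N_k\big)$.

Let $\varepsilon\ge1/(6\Lambda^2)$ be one sixth of the probability of drawing a given pair $(m,i)$. Define
$$a_k=\varepsilon\,\mathbb 1\{k\text{ is not a ramp}\}\big(G_k^*-B_k-n/m-mN_k\big)-KN_k,$$
and write $a(H)=\sum_{k\in H}a_k$ for any set $H$ of blocks. These numbers are determined by $\mathcal M$. Summing conditional expectations block by block gives
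$$\mathbb E\big[\text{credit of }(m,H)\mid\mathcal M\big]\ge\mathbb E\Big[\mathbb 1\{(m,H)\text{ marked},\ \tau\ge\min H\}\big(a(H\cap[1,\tau])-K\big)\ \Big|\ \mathcal M\Big].\tag{10}$$

*Step 2: Selecting intervals.* Call a dyadic interval $H\subseteq[1,\bar k]$ *critical* if $a(H)\ge2K$ and no smaller dyadic interval inside $H$ has this property. Critical intervals are disjoint and are determined by $\mathcal M$.

Every interval in $[1,\bar k]$ is a disjoint union of at most $2\Lambda$ dyadic intervals. Therefore
$$a(H')\le4K\Lambda\quad\text{for every interval }H'\subseteq[1,\bar k]\text{ that contains no critical interval}.\tag{11}$$

Let $\Sigma$ be the sum of $a(H)$ over the critical $H$ with $\min H\le\tau$. There are at most $\Sigma/(2K)$ such intervals. Those contained in $[1,\tau]$ leave at most $\Sigma/(2K)+1$ gaps in it, and (11) applies to each gap. Hence
$$a([1,\tau])\le(2\Lambda+1)\Sigma+4K\Lambda.\tag{12}$$

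*Step 3: Bounding $\Sigma$.* Let $H$ be critical, and suppose that $\tau\ge\min H$. The part of $H$ after $\tau$ is empty unless $\tau\in H$, and (11) applies to it. Thus
$$a(H\cap[1,\tau])-K\ge\tfrac12a(H)-4K\Lambda\,\mathbb 1\{\tau\in H\}.$$

The mark of $(m,H)$ is not consulted before block $\min H$. Given $\mathcal M$, it is therefore independent of the event $\{\tau\ge\min H\}$. Also, $\tau$ lies in at most one critical interval. Summing (10) shows that the challenges $(m,H)$ with $H$ critical have expected total credit at least
$$\frac m{2n}\mathbb E\Sigma-4K\Lambda.$$

The credit of the whole epoch never exceeds $60LT/n+10n$. By (5), the other challenges contribute at least $-1$. Since $mn\le n^2\le T$,
$$\mathbb E\Sigma\le\frac{2n}m\Big(\frac{60LT}n+10n+1+4K\Lambda\Big)=O\big(L^2T/m\big).$$
By (12), $\mathbb E\,a([1,\tau])=O(L^3T/m)$.

*Step 4: Restoring the ramp blocks.* We now drop the conditioning on $\mathcal M$. Given the history before block $k$, both $B_k$ and the event $\{k\le\tau\}$ are determined, and the block is not a ramp with probability $3/5$. Therefore
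$$\tfrac35\,\mathbb E\sum_{k\le\tau}(G_k^*-B_k)\le\frac{\mathbb E\,a([1,\tau])+KN}\varepsilon+\frac Tm+mN=O\big(L^5T/m+L^3mN\big).\qquad\square$$

## 6. Concluding Remark

In a lost-sales system with salvage and zero lead time, unknown capacity and censoring change the worst-case regret by at most logarithmic factors. The lower bound in Proposition 2(a) holds even with ample capacity and observed demand. Theorem 1 matches it, up to logarithms, without stationarity, convexity, or spare capacity.

Our guarantees are in expectation, for sequences that do not react to the firm's decisions. The constants and logarithmic factors are large, and we have not tested the algorithm numerically. We do not treat backlogging. Positive lead times remain open for base-stock benchmarks: a system that starts with less stock can later hold more, so the monotonicity behind Lemma 1 fails.

## Appendix: Technical Proofs

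**Proof of Proposition 1.** Truncating demands and capacities at 1 changes neither the attainable stocks nor their gains. Fix an interval of the partition, with first period $a$.

Let $\mathcal V$ be the set of concave, nondecreasing, $p$-Lipschitz functions $v$ on $[0,1]$ with $v(0)=0$. It is convex, and it is compact in the supremum norm. For $v\in\mathcal V$, the function
$$\phi(y,d)=p(y\wedge d)-h(y-d)^++v\big((y-d)^+\big)$$
is concave in $y$ with slopes in $[-h,p]$, and 2-Lipschitz in $d$. Let $s^*$ maximize $\Phi(y)=\mathbb E\phi(y,D_a)$ on $[0,1]$, and set
$$(\mathcal Tv)(x)=\mathbb E\max_{0\le y\le1\wedge(x+U_a)}\Phi(y)=\mathbb E\,\Phi\big(s^*\wedge(x+U_a)\big).$$
The map $v\mapsto\mathcal Tv-(\mathcal Tv)(0)$ is continuous and sends $\mathcal V$ into itself. By Schauder's theorem, a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point. So $\mathcal Tv=v+\lambda$ for some $v\in\mathcal V$ and some constant $\lambda$.

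By independence and the Lipschitz bounds, every non-anticipating policy satisfies, in each period $t$ of the interval,
$$\mathbb E\big[\text{gain}_t+v(x_{t+1})-v(x_t)\big]\le\lambda+2\,\mathsf d(t,a).$$
Under the level $s^*$ of the fixed point, the same expression is at least $\lambda-2\,\mathsf d(t,a)$. Since $0\le v\le1$, the policy's expected gain on the interval exceeds that of level $s^*$ by at most $2+4\sum_t\mathsf d(t,a)$, whatever the initial stocks.

Sum over the intervals. The resulting schedule salvages only at its changes and at the end, which costs at most $N$. □

**Proof of Proposition 2.** (a) Let $u_t=1$. Let the demands be independent, equal to 1 with probability $h/(p+h)$ and to 0 otherwise. The gain in period $t$ is $y_t\zeta_t$, where the $\zeta_t\in\{p,-h\}$ are i.i.d. with mean zero. Every policy therefore has expected net gain at most zero.

Divide the horizon into $N$ nearly equal intervals. In hindsight, use level 1 on those where $\sum\zeta_t>0$ and level 0 elsewhere. Salvage costs at most $N$. By the central limit theorem, the expected net gain is $\Omega(\sqrt{NT})$ once $T/N$ is at least a constant $m_0$. For larger $N$, use $\lfloor T/m_0\rfloor$ intervals. Some realization attains the expected regret.

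(b) Choose an integer $j$ with $\kappa:=jh-p>0$. Let $\kappa'=\kappa\wedge(c-\theta)$ and $\alpha=1/(2+4\kappa/\kappa')$. Use rounds of $j+1$ periods.

The first period of a round has $(u,d)=(1,1)$ if the policy requests less than $\alpha$, and we call the round *good*. Otherwise it has $(u,d)=(\alpha,0)$, and the round is *bad*. The last period of a round has $(u,d)=(0,1)$. All other periods, including those after the last complete round, have $(0,0)$. Because the policy is deterministic, these sequences can be fixed in advance.

Level $s$ gains $ps$ in a good round and $-\kappa(s\wedge\alpha)$ in a bad round. In particular, its cost is not convex in $s$ if there is a bad round. In a bad round the policy must salvage each unit or hold it for $j$ periods. With $n_g$ good and $n_b$ bad rounds, its net gain is at most $\alpha(pn_g-\kappa'n_b)$.

If $2pn_g\le\kappa'n_b$, the regret against level 0 is at least $\alpha\kappa'n_b/2$. Otherwise the regret against level 1 is at least $(1-\alpha)pn_g-\alpha\kappa n_b\ge pn_g/2$. In both cases it is $\Omega(T)$.

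(c) Let $u_t=1$, and let $z_t=\mathbb Ey_t$ when all demands equal 1. Suppose that the regret is at most $r$ on all sequences, and let $j=\lfloor T/2\rfloor$.

If demand drops to 0 forever in a period $t\le j$, the firm holds $y_t$ for at least $T/2$ periods. Comparison with level 0 gives
$$\tfrac12hTz_t\le r+p\sum_{t'<t}z_{t'}.$$
By induction, $r+p\sum_{t\le j}z_t\le r\exp(p/h)$. When all demands equal 1, comparison with level 1 gives $r\ge pj-p\sum_{t\le j}z_t$. Hence $r\ge pj\exp(-p/h)$. Related impossibility results appear in Hihat et al. (2023). □
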